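# Convex layers and a refined Jensen's inequality in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an integrable random vector in $\mathbb R^d$ whose law gives no mass to boundaries of convex sets, for instance a law with a density. We prove that there are nested closed convex sets $B_t$, $0<t<1$, with $\Pr(X\in B_t)=t$, such that

$$\mathbb E(f(X)\mid X\in B_s)\le \mathbb E(f(X)\mid X\in B_t)$$

for all $s<t$ and all convex $f$. In fact the conditional laws of $X$ on the boundaries $\partial B_t$ increase in the convex order. For $d=1$ this is Skorokhod's decomposition into two-point laws. For $d\ge2$ the sets must be chosen with care: contrary to a statement of Leorato (2009), equality of their barycenters is not enough. The proof rests on a fixed point argument for finitely supported laws. It also gives a version in which convex cells grow around finitely many points and coalesce. We then study the layers of an empirical measure and give two statistical applications.

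*Key words:* Jensen's inequality, convex order, linearly ordered classes of sets, convex hull peeling, martingale coupling, empirical measure.

*MSC:* 60E15, 52A20, 60G42, 62G30

## 1 Introduction

Jensen's inequality compares the law $P$ of a random vector $X$ with the point mass at its mean. One may try to interpolate between the two by conditioning $X$ on smaller and smaller sets. With this aim, Leorato (2009) considered the inequality

$$\mathbb E(f(X)\mid X\in A)\ge \mathbb E(f(X)\mid X\in B),\qquad f \text{ convex}, \tag{1.1}$$

for closed convex sets $B\subset A$ with $\mathbb E(X\mid X\in A)=\mathbb E(X\mid X\in B)$. That paper bases a convexity criterion on families of such sets which are linearly ordered by inclusion.

On the real line, (1.1) follows from a lemma of Karlin and Novikoff (1963). In the plane it is false. Let $X$ be uniform on $A=\{|x_1|+|x_2|\le1\}$ and let $A_h=A\cap\{|x_2|\le h\}$, $0<h\le1$. These sets are nested and have barycenter $0$, but

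$$\mathbb E(X_1^2\mid X\in A_h)=\frac{\int_0^h(1-y)^3\,dy}{3\int_0^h(1-y)\,dy}=\frac{1+(1-h)^2}{6} \tag{1.2}$$

is strictly decreasing in $h$. Taking products with a cube gives an example in every dimension $d\ge 2$. Thus Theorem 4 of Leorato (2009), which asserts (1.1) in Hilbert spaces, does not hold. In its proof, the index $l$ of a violated constraint depends on the point but is treated as a constant.

The example shows that a badly chosen family can fail. We ask whether the family can always be chosen well. Does every law have a chain of convex sets, one for each probability level, along which (1.1) holds for all convex functions at once?

We prove that the answer is yes for every integrable law on $\mathbb R^d$ that is *regular*, meaning that it gives no mass to the boundary of any convex set. Every absolutely continuous law is regular. No symmetry, log-concavity or condition on the support is needed. More strongly, we find nested closed convex sets $B_t$ with $P(B_t)=t$, and probability measures $\nu_t$, such that

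$$P=\int_0^1\nu_t\,dt,\qquad \nu_t(\partial B_t)=1,\qquad t\mapsto\int f\,d\nu_t\ \text{ is nondecreasing for all convex } f. \tag{1.3}$$

So the individual layers are ordered, and not only their cumulative averages. It follows that $X$ has the law of a martingale which moves on an expanding convex hypersurface and is observed at an independent uniform time. This is a substitute for the polar decomposition of an elliptical law.

The mean can also be replaced by any finitely supported measure $\mu$ below $P$ in the convex order. A convex cell then grows around each atom of $\mu$. At every time, two cells either have disjoint interiors or have merged into one convex cell. This refines the conditional Jensen inequality for finite $\sigma$-fields.

The closest earlier results are one-dimensional. For $d=1$, (1.3) is the decomposition into nested two-point laws used by Skorokhod (1965) for his embedding. Pinelis (2009) studied it for arbitrary zero-mean laws. The version with several cells corresponds to the sunset coupling of Beiglböck and Juillet (2021), who allow an arbitrary $\mu$ on the line. Their construction uses the *shadow*, the least element in the convex order of a certain set of submeasures of $P$. Such a least element need not exist in the plane (Remark 1).

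In higher dimensions, a law with mean $m$ is a mixture of laws with mean $m$ and at most $d+1$ atoms (see Winkler, 1988), but these need not be nested or ordered. Convex hull peeling produces nested convex layers (Barnett, 1976; Calder and Smart, 2020), but does not control their barycenters. Hargé (2004) proved (1.1) for Gaussian $P$ and $A=\mathbb R^d$. Convex partitions attached to a pair of measures in the convex order were studied by Ghoussoub *et al.* (2019), De March and Touzi (2019), Obłój and Siorpaes (2017) and, for finitely supported $\mu$, by Kleiner *et al.* (2024). Those works describe a single partition, whereas our cells grow through all probability levels. To our knowledge, (1.3) is new for general densities in every dimension $d\ge2$.

The paper is organized as follows. Section 2 treats finitely supported laws and contains the main idea: the faces of a polytope of measures index the possible layers, and Kakutani's theorem selects all the layers simultaneously. Section 3 passes to general laws on $\mathbb R^d$ and shows that regularity cannot simply be omitted. Section 4 deals with empirical measures, and Section 5 with applications.

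We write $\mathbb E(f\mid A)$ for $\mathbb E(f(X)\mid X\in A)$, and $\nu(f)$ for $\int f\,d\nu$. The set $\mathcal P_1$ of probability measures on $\mathbb R^d$ with finite first moment carries the topology of weak convergence together with convergence of $\int|x|\,d\nu$. A subset is relatively compact when $|x|$ is uniformly integrable over it.

The convex order $\nu\preceq\nu'$ means that $\nu(f)\le\nu'(f)$ for every convex $f:\mathbb R^d\to\mathbb R$, the value $+\infty$ being allowed. Lipschitz convex functions suffice as test functions, so the order is closed in $\mathcal P_1$. By Strassen (1965), it holds exactly when there are $Z\sim\nu$ and $Z'\sim\nu'$ with $\mathbb E(Z'\mid Z)=Z$.

Finally, put $g(x)=\sqrt{1+|x|^2}$. For $\varphi\in C_c^2(\mathbb R^d)$ there is a constant $c_\varphi$ such that both functions $c_\varphi g\pm\varphi$ are convex. Therefore

$$|\nu'(\varphi)-\nu(\varphi)|\le c_\varphi\,\big(\nu'(g)-\nu(g)\big)\qquad\text{whenever }\nu\preceq\nu'. \tag{1.4}$$

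## 2 Discrete measures.

Let $P\in\mathcal P_1$, and let $\mu=\sum_{i=1}^k a_i\delta_{z_i}$ be a probability measure with distinct atoms $z_i$ and weights $a_i>0$. By Strassen's theorem, $\mu\preceq P$ if and only if

$$P=\sum_{i=1}^k a_iP^i,\qquad\text{where } P^i\in\mathcal P_1\text{ has barycenter } z_i. \tag{2.5}$$

The main case is $k=1$, where $z_1=\mathbb EX$.

**Definition 1** *A* layer decomposition *of $P$ from $\mu$ consists of closed convex sets $B_t^i$ and measures $\nu_t^i\in\mathcal P_1$ with barycenter $z_i$, for $1\le i\le k$ and $0<t<1$, such that:*

*(L1) $B_s^i\subset B_t^i$ and $\nu_s^i\preceq\nu_t^i$ for $s<t$;*

*(L2) $\nu_t^i(\partial B_t^i)=1$;*

*(L3) if $B_t^j$ meets the interior of $B_t^i$, then $B_t^j=B_t^i$;*

*(L4) $P=\sum_i a_i\int_0^1\nu_t^i\,dt$.*

*For $k=1$ we omit the superscript and speak of a layer decomposition of $P$.*

Interiors and boundaries are taken in $\mathbb R^d$. By (L1), the function $t\mapsto\nu_t^i(\varphi)$ is a difference of monotone functions for each $\varphi\in C_c^2$. Hence the integral in (L4) is well defined.

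**Theorem 1** *Suppose that the support $S$ of $P$ consists of $N$ points and has affine dimension $e$, and let $\mu\preceq P$ be finitely supported. Then $P$ has a layer decomposition from $\mu$ in which each $B_t^i$ is a polytope with vertices in $S$, and $\nu_t^i$ is carried by the vertices of $B_t^i$. Moreover, $(0,1)$ splits into at most $N-e$ intervals on which all these sets and measures are constant.*

For $k=1$, the theorem says that every finitely supported law is a mixture of laws $\nu_1\preceq\dots\preceq\nu_r$, each supported by points in convex position. This statement holds in any real vector space, since a finite set spans a finite-dimensional subspace.

We need two lemmas. The first is a set-valued form of the classical fact that a continuous self-map of a polytope which preserves every face is onto. Its proof uses a device familiar from equilibrium theory (Debreu, 1956). Faces are always nonempty, and a polytope counts as one of its own faces.

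**Lemma 1** *Let $\Delta$ be a polytope in a Euclidean space. Let $\Phi$ assign a nonempty convex subset $\Phi(w)\subset\Delta$ to each $w\in\Delta$. Suppose that $\Phi$ has a closed graph, and that $\Phi(w)\subset F$ whenever $F$ is a face containing $w$. Then every $p\in\Delta$ belongs to some $\Phi(w)$.*

**Proof.** For $q\in\Delta$, let $F(q)$ be the face on which $v\mapsto\langle p-q,v\rangle$ attains its maximum over $\Delta$. The correspondence $(w,q)\mapsto F(q)\times\Phi(w)$ on $\Delta\times\Delta$ has a closed graph and nonempty convex values. By Kakutani (1941), it has a fixed point $(w,q)$.

Since $w\in F(q)$, we have $q\in\Phi(w)\subset F(q)$. Hence $\langle p-q,p\rangle\le\langle p-q,q\rangle$, which gives $p=q\in\Phi(w)$. ∎

Let $\mathcal K_i\subset\mathbb R^S$ be the polytope of probability measures on $S$ with barycenter $z_i$, and set

$$\Delta=a_1\mathcal K_1+\dots+a_k\mathcal K_k .$$

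By (2.5), $P\in\Delta$. For a face $G$ of $\Delta$, let $S_i(G)$ be the union of the supports of $\kappa^i$ over all tuples $(\kappa^1,\dots,\kappa^k)\in\prod_j\mathcal K_j$ with $\sum_j a_j\kappa^j\in G$. Put

$$K_i(G)=\operatorname{conv}S_i(G).$$

Clearly $z_i\in K_i(G)$, and $K_i(G)\subset K_i(H)$ when $G\subset H$. The next lemma uses the standard construction of a regular subdivision by lifting.

**Lemma 2** *Let $G$ be a face of $\Delta$.*

*(i) If $\kappa^i\in\mathcal K_i$ is carried by $S_i(G)$ for every $i$, then $\sum_i a_i\kappa^i\in G$.*

*(ii) If $K_j(G)$ meets the interior of $K_i(G)$, then $K_j(G)=K_i(G)$.*

**Proof.** Choose $\psi:S\to\mathbb R$ such that $G$ is the set of minimizers of $w\mapsto w(\psi)$ on $\Delta$. As all $a_i$ are positive, $\sum_i a_i\kappa^i\in G$ if and only if each $\kappa^i$ minimizes $\kappa(\psi)$ on $\mathcal K_i$.

The dual of this linear program maximizes $\ell(z_i)$ over affine functions $\ell$ with $\ell\le\psi$ on $S$. By strict complementarity (Goldman and Tucker, 1956), there are a primal minimizer and a dual maximizer $\ell_i$ such that the support of the former is exactly $\{x\in S:\ell_i(x)=\psi(x)\}$. For every $\kappa\in\mathcal K_i$,

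$$\kappa(\psi)-\ell_i(z_i)=\kappa(\psi-\ell_i)\ge0 .$$

The minimizers are therefore exactly the elements of $\mathcal K_i$ carried by this set. So $S_i(G)=\{x\in S:\ell_i(x)=\psi(x)\}$, and (i) follows.

On $S_i(G)$ we have $\ell_i=\psi\ge\ell_j$. Hence $\ell_i-\ell_j\ge0$ on $K_i(G)$, and in the same way $\ell_i-\ell_j\le0$ on $K_j(G)$. Under the hypothesis of (ii), this affine function vanishes at an interior point of $K_i(G)$, so it vanishes identically. Thus $S_i(G)=S_j(G)$. ∎

**Proof of Theorem 1.** Let $\mathcal C$ be a chain of faces of $\Delta$. Call an array $(\kappa_G^i)_{G\in\mathcal C,\,i\le k}$ *admissible* if:

- $\kappa_G^i\in\mathcal K_i$ is carried by the vertices of $K_i(G)$;
- $\kappa_G^i\preceq\kappa_H^i$ whenever $G\subset H$.

The admissible arrays form a compact convex set, and their restrictions to a subchain are admissible.

This set is nonempty. Start with $\delta_{z_i}$ and go through $\mathcal C$ in increasing order. On reaching $G$, all atoms of the current measure lie in $K_i(G)$. Replace each atom by a measure on the vertices of $K_i(G)$ with the same mass and barycenter. By Jensen's inequality, every step increases the measure in the convex order.

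Next, choose a point $b_G$ in the relative interior of each face $G$. The simplices $\operatorname{conv}\{b_G:G\in\mathcal C\}$, as $\mathcal C$ runs over the chains, form the barycentric subdivision of $\Delta$. We obtain continuous functions $\lambda_G:\Delta\to[0,1]$ with

$$w=\sum_G\lambda_G(w)\,b_G,\qquad \sum_G\lambda_G(w)=1,$$

such that $\mathcal C(w)=\{G:\lambda_G(w)>0\}$ is a chain for every $w$. Define

$$\Phi(w)=\Big\{\sum_{G\in\mathcal C(w)}\lambda_G(w)\sum_{i=1}^k a_i\kappa_G^i\ :\ (\kappa_G^i)\text{ is admissible for }\mathcal C(w)\Big\}. \tag{2.6}$$

This is a nonempty convex subset of $\Delta$. We check the other two hypotheses of Lemma 1.

*The graph is closed.* Let $w_n\to w$ and $q_n\to q$, with $q_n\in\Phi(w_n)$. Along a subsequence, $\mathcal C(w_n)$ is a fixed chain $\mathcal C'$, and the arrays representing $q_n$ converge to an admissible array $(\kappa^i_G)$ for $\mathcal C'$. By continuity of the $\lambda_G$, we have $\mathcal C(w)\subset\mathcal C'$ and

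$$q=\sum_{G\in\mathcal C'}\lambda_G(w)\sum_i a_i\kappa_G^i .$$

The terms with $G\notin\mathcal C(w)$ vanish, so $q\in\Phi(w)$.

*Faces are preserved.* Let $F$ be a face containing $w$, and let $G\in\mathcal C(w)$. Since $\lambda_G(w)>0$, the face $F$ contains $b_G$, and hence all of $G$. The vertices of $K_i(G)$ belong to $S_i(G)$, so Lemma 2(i) gives $\sum_i a_i\kappa_G^i\in G\subset F$. Thus $\Phi(w)\subset F$.

By Lemma 1, $P\in\Phi(w)$ for some $w$. Fix an array representing $P$ in (2.6), and list $\mathcal C(w)$ as $G_1\subsetneq\dots\subsetneq G_r$. Divide $(0,1)$ into consecutive intervals of lengths $\lambda_{G_1}(w),\dots,\lambda_{G_r}(w)$. On the $l$-th interval, set

$$B_t^i=K_i(G_l),\qquad \nu_t^i=\kappa_{G_l}^i .$$

Then (L1), (L2) and (L4) hold by construction, and (L3) is Lemma 2(ii).

Finally, all elements of $\Delta$ have the same mass and barycenter. These are $e+1$ independent linear constraints in $\mathbb R^S$, so $r\le\dim\Delta+1\le N-e$. ∎

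**Example 1** Leorato (2009) observes that the uniform law on $\{0,1,5,8\}$ has no two nested intervals with different masses and the same barycenter. Theorem 1 avoids this obstruction by letting several layers share an atom:

$$P=\tfrac25\left(\tfrac38\delta_1+\tfrac58\delta_5\right)+\tfrac7{45}\left(\tfrac9{14}\delta_1+\tfrac5{14}\delta_8\right)+\tfrac49\left(\tfrac9{16}\delta_0+\tfrac7{16}\delta_8\right).$$

## 3 Measures on a Euclidean space.

We first show that layer decompositions are stable under limits.

**Lemma 3** *Let $P_n\to P$ in $\mathcal P_1$, and let $z_{i,n}\to z_i$ for $i\le k$. Suppose that $(B_{t,n}^i,\nu_{t,n}^i)$ is a layer decomposition of $P_n$ from $\sum_i a_i\delta_{z_{i,n}}$. Then $P$ has a layer decomposition $(B_t^i,\nu_t^i)$ from $\mu$, with $t\mapsto\nu_t^i$ right-continuous, such that along a subsequence:*

*(a) $\nu_{t,n}^i\to\nu_t^i$ in $\mathcal P_1$ for all but countably many $t$;*

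*(b) if $s<t$, each interior point of $B_s^i$ belongs to $B_{t,n}^i$ for all large $n$.*

**Proof.** *Rational times.* The function $h_r(x)=(|x|-r)_+$ is convex and nonnegative. By (L1) and (L4),

$$a_i(1-t)\,\nu_{t,n}^i(h_r)\le P_n(h_r). \tag{3.7}$$

The right side tends to $0$ as $r\to\infty$, uniformly in $n$. Since $|x|1_{\{|x|>2r\}}\le2h_r(x)$, the family $\{\nu_{t,n}^i:n\ge1,\ t\le t_0\}$ is relatively compact in $\mathcal P_1$ for every $t_0<1$.

The distance function of $B_{t,n}^i$ is convex and $1$-Lipschitz, and vanishes at $z_{i,n}$. By a diagonal argument, we may assume that two limits exist for every $i$ and every rational $q\in(0,1)$. First, $\nu_{q,n}^i\to\sigma_q^i$ in $\mathcal P_1$. Second, the distance functions of $B_{q,n}^i$ converge locally uniformly, and their limit is the distance function of a closed convex set $C_q^i$.

Each point of $C_q^i$ is a limit of points of $B_{q,n}^i$. Also, each compact subset of $\operatorname{int}C_q^i$ lies in $\operatorname{int}B_{q,n}^i$ for large $n$. To see this, cover it by the interiors of finitely many simplices with vertices in $C_q^i$, and approximate the vertices.

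The measure $\sigma_q^i$ has barycenter $z_i$, and (L1) passes to the limit. A closed ball disjoint from $\partial C_q^i$ lies either outside $C_q^i$ or in its interior. In both cases it misses $\partial B_{q,n}^i$ for large $n$. By the portmanteau theorem, the corresponding open ball is $\sigma_q^i$-null. Thus $\sigma_q^i(\partial C_q^i)=1$.

If $C_q^j$ meets $\operatorname{int}C_q^i$, then $B_{q,n}^j$ meets $\operatorname{int}B_{q,n}^i$ for large $n$. These two sets then coincide, and so $C_q^j=C_q^i$.

*All times.* With $q$ rational, define

$$B_t^i=\bigcap_{q>t}C_q^i,\qquad \nu_t^i=\lim_{q\downarrow t}\sigma_q^i .$$

The limit exists in $\mathcal P_1$, by relative compactness, monotonicity of $\sigma_q^i(g)$, and (1.4). It has barycenter $z_i$. We have $\nu_s^i\preceq\sigma_q^i\preceq\nu_t^i$ for $s<q\le t$. This gives (L1) and, together with (1.4), right-continuity.

By the portmanteau theorem, $\nu_t^i$ is carried by every $C_q^i$ with $q>t$. It gives no mass to $\operatorname{int}B_t^i$, because this open set is null for every $\sigma_q^i$ with $q>t$. This proves (L2). If $B_t^j$ meets $\operatorname{int}B_t^i$, then $C_q^j=C_q^i$ for all $q>t$, which proves (L3).

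For (b), choose a rational $q\in(s,t)$. Then $\operatorname{int}B_s^i\subset\operatorname{int}C_q^i$ and $B_{q,n}^i\subset B_{t,n}^i$.

*Convergence and (L4).* Let $t$ be a continuity point of the monotone function $t\mapsto\nu_t^i(g)$. For rationals $p<t<q$ and $\varphi\in C_c^2$, (1.4) gives

$$|\nu_{t,n}^i(\varphi)-\nu_{q,n}^i(\varphi)|\le c_\varphi\big(\nu_{q,n}^i(g)-\nu_{p,n}^i(g)\big).$$

Let $n\to\infty$, and then let $p\uparrow t$ and $q\downarrow t$. We obtain $\nu_{t,n}^i(\varphi)\to\nu_t^i(\varphi)$, and relative compactness gives (a). By bounded convergence,

$$P(\varphi)=\lim_n\sum_i a_i\int_0^1\nu_{t,n}^i(\varphi)\,dt=\sum_i a_i\int_0^1\nu_t^i(\varphi)\,dt$$

for all $\varphi\in C_c^2$. This is (L4). ∎

**Theorem 2** *Let $P\in\mathcal P_1$, and let $\mu\preceq P$ be finitely supported. Then $P$ has a layer decomposition from $\mu$, in which each $t\mapsto\nu_t^i$ is right-continuous.*

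**Proof.** Take $P^i$ as in (2.5), and let $X^i\sim P^i$. Choose finite $\sigma$-fields $\mathcal F_n^i$ increasing to $\sigma(X^i)$, and let $P_n^i$ be the law of $\mathbb E(X^i\mid\mathcal F_n^i)$. This law is finitely supported and has barycenter $z_i$. By martingale convergence, $P_n^i\to P^i$ in $\mathcal P_1$. Apply Theorem 1 to $P_n=\sum_i a_iP_n^i$, and then apply Lemma 3. ∎

When $P$ is regular, the layers up to time $t$ use exactly the mass contained in the cells $B_t^i$.

**Theorem 3** *Let $P\in\mathcal P_1$ be regular, and consider a layer decomposition of $P$ from a finitely supported $\mu$. Put $\Omega_t=\bigcup_iB_t^i$ and $\nu_t=\sum_i a_i\nu_t^i$. Then the following hold for $0<t<1$.*

*(i) The point $z_i$ is interior to $B_t^i$, and $P(B_t^i)=t\,\mu(B_t^i)$. Conditioned on $B_t^i$, the measures $P$ and $\mu$ have the same barycenter.*

*(ii) The restriction of $P$ to $\Omega_t$ is $\int_0^t\nu_s\,ds$. In particular, $P(\Omega_t)=t$.*

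*(iii) For every convex $f$ and $0<s<t$,*

$$\mu(f)\le\mathbb E(f\mid\Omega_s)\le\mathbb E(f\mid\Omega_t)\le\mathbb Ef(X). \tag{3.8}$$

**Proof.** Fix $i$ and $t$, and let $O=\operatorname{int}B_t^i$ and $J=\{j:B_t^j=B_t^i\}$.

If $s\ge t$, then $O\subset\operatorname{int}B_s^i$. By (L3), each $B_s^j$ either misses this interior or equals $B_s^i$. In both cases (L2) gives $\nu_s^j(O)=0$. If $s<t$ and $j\notin J$, then $B_s^j\subset B_t^j$ misses $O$, and again $\nu_s^j(O)=0$.

By (L4), $P$ therefore agrees on $O$ with $\sum_{j\in J}a_j\int_0^t\nu_s^j\,ds$. This last measure is at most $P$ and is carried by $B_t^i$. Since $P(\partial B_t^i)=0$, we get

$$P|_{B_t^i}=\sum_{j\in J}a_j\int_0^t\nu_s^j\,ds. \tag{3.9}$$

For every $j$, the probability measure $t^{-1}\int_0^t\nu_s^j\,ds$ is absolutely continuous with respect to $P$. It is therefore carried by the open convex set $\operatorname{int}B_t^j$, which must contain its barycenter $z_j$. Now (L3) shows that $J=\{j:z_j\in B_t^i\}$. Taking masses and barycenters in (3.9) gives (i).

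Distinct cells meet only on their boundaries, so summing (3.9) over the distinct cells gives (ii). Finally, the function $s\mapsto\nu_s(f)$ is nondecreasing, and it is at least $\mu(f)$ by Jensen's inequality. Its average over $(0,t)$ is $\mathbb E(f\mid\Omega_t)$, and its average over $(0,1)$ is $\mathbb Ef(X)$. This proves (iii). ∎

The case $k=1$ answers the question of the Introduction.

**Corollary 1** *Let $P\in\mathcal P_1$ be regular, and let $A$ be a closed convex set with $P(A)>0$. There is an increasing family of closed convex sets $(B_t)_{0\le t\le1}$, with $B_0=\emptyset$ and $B_1=A$, such that*

$$P(B_t)=tP(A),\qquad \mathbb E(X\mid B_t)=\mathbb E(X\mid A)\qquad(0<t\le1).$$

*For every convex $f$ and all $0\le r<s<t\le1$, it satisfies*

$$\mathbb E(f\mid B_s)\le\mathbb E(f\mid B_t),\qquad \mathbb E(f\mid B_s\setminus B_r)\le\mathbb E(f\mid B_t\setminus B_s). \tag{3.10}$$

*Both inequalities are strict if $f$ is strictly convex and $P$-integrable.*

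**Proof.** Apply Theorems 2 and 3 to the regular law $P(\cdot\mid A)$, with $k=1$, and intersect the resulting sets with $A$. The law of $X$ given $B_s\setminus B_r$ is the average of $\nu_u$ over $r<u<s$. This gives the identities and (3.10).

In each inequality, the two conditional laws are distinct and comparable in the convex order. A martingale coupling $(Z,Z')$ of them therefore has $\Pr(Z\ne Z')>0$. For strictly convex integrable $f$, the conditional Jensen inequality gives $\mathbb Ef(Z)<\mathbb Ef(Z')$. ∎

The same result can be written as a polar decomposition.

**Corollary 2** *Let $X$ have a regular law in $\mathcal P_1$. There are a function $R:\mathbb R^d\to[0,1]$ with closed convex sublevel sets, and a right-continuous martingale $(M_t)_{0<t<1}$, with the following property. If $U$ is uniform on $(0,1)$ and independent of $M$, then $(R(X),X)$ has the law of $(U,M_U)$. In particular, $R(X)$ is uniform and $\mathbb E(X\mid R(X))=\mathbb EX$.*

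**Proof.** Take the decomposition of Theorem 2 with $k=1$, and set $R(x)=\inf\{t:x\in B_t\}$, with $\inf\emptyset=1$. For $0\le t<1$, the set $\{R\le t\}=\bigcap_{s>t}B_s$ is closed and convex.

Let $(T,Z)$ have law $dt\,\nu_t(dx)$, so that $Z\sim P$. Up to a null set, the event $\{T\le t\}$ is contained in $\{Z\in B_t\}$, and both have probability $t$. Using all rational $t$, we find that $T=R(Z)$ almost surely.

Every family in $\mathcal P_1$ which increases in the convex order is the family of marginals of a martingale (Hirsch and Roynette, 2013). Take such a martingale for $(\nu_t)$, and let $M_t$ be its right limit along rational times. Then $M$ is a right-continuous martingale, and $M_t\sim\nu_t$ because $t\mapsto\nu_t$ is right-continuous. Hence $(U,M_U)$ has the law of $(T,Z)$. ∎

**Remark 1** The layers need not be unique. For the standard Gaussian law on $\mathbb R^2$, one can take centered discs, or centered strips in any fixed direction.

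This example also shows why shadows are not available. Suppose that the measures $\eta\le P$ with mass $t\in(0,1)$ and barycenter $0$ had a least element in the convex order. Testing with distance functions shows that it would be carried by two perpendicular centered strips, each of mass $t$. But their intersection has mass $t^2<t$.

**Remark 2** Regularity cannot be replaced in Corollary 1 by absolute continuity of the one-dimensional projections, which is the notion used by Leorato (2009).

Indeed, let $\nu\preceq\nu'$ be carried by the unit sphere. The functions $\pm\cos\langle h,x\rangle$ and $\pm\sin\langle h,x\rangle$ become convex after adding $|h|^2|x|^2/2$, which is constant on the sphere. So $\nu$ and $\nu'$ have the same characteristic function and are equal. For the uniform law on a circle, (1.1) can therefore hold for all convex $f$ only when $P(A\setminus B)=0$. The same argument applies to any law on the unit sphere of a separable Hilbert space.

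**Remark 3** We do not claim that the sets $B_t$ are bounded or smooth, or that they shrink to a point as $t\downarrow0$. Whether these properties can be arranged for smooth positive densities is left open. So is the extension of Theorem 3 to measures $\mu$ with infinite support.

## 4 Layers of empirical measures.

Let $X_1,X_2,\dots$ be independent, with a regular law $P\in\mathcal P_1$, and let $\hat P_n$ be the empirical measure. Theorem 1 provides a layer decomposition $(\hat B_{t,n},\hat\nu_{t,n})$ of $\hat P_n$. Every layer has exactly the sample mean as its barycenter, so no tolerance on the barycenters is needed. The results below hold for any choice of these decompositions. Put

$$D_n=\sup\{|\hat P_n(C)-P(C)|:\ C\text{ convex and Borel}\}.$$

**Theorem 4** *Almost surely, $D_n\to0$ and the following statements hold.*

*(i) For all $n$ and $t$, we have $|P(\hat B_{t,n})-t|\le D_n$.*

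*(ii) Let $f$ be convex, with $0\le f\le1$ on the support of $P$. If $D_n<s<t<1$, then*

$$\mathbb E(f\mid\hat B_{t,n})\ge\mathbb E(f\mid\hat B_{s,n})-\frac{4D_n}{s}, \tag{4.11}$$

*where the expectations are taken under $P$ with the sample held fixed.*

*(iii) Every subsequence has a further subsequence along which $P(\hat B_{t,n}\,\triangle\,B_t)\to0$ for all $t$, for some layer decomposition $(B_t,\nu_t)$ of $P$.*

**Proof.** By the law of large numbers, $\hat P_n\to P$ in $\mathcal P_1$ almost surely. Also, almost surely all sample points lie in the support of $P$. We work on this event. Weak convergence to a regular law is uniform over convex Borel sets (Ranga Rao, 1962), so $D_n\to0$.

Write $B=\hat B_{t,n}$ and $\eta_t=\int_0^t\hat\nu_{u,n}\,du$. By (L1), (L2) and (L4),

$$\hat P_n|_{\operatorname{int}B}\le\eta_t\le\hat P_n|_B .$$

Since $P(\partial B)=0$, it follows that

$$|\eta_t(C)-P(B\cap C)|\le D_n \tag{4.12}$$

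for every convex Borel set $C$. The choice $C=\mathbb R^d$ gives (i).

For (ii), apply (4.12) to $C=\{f\le y\}$ and integrate over $0<y<1$. This gives

$$|\eta_t(1-f)-P(B)\,\mathbb E(1-f\mid B)|\le D_n .$$

Together with (i), we obtain $|\mathbb E(f\mid B)-\eta_t(f)/t|\le2D_n/t$. The same estimate holds at time $s$, and $\eta_s(f)/s\le\eta_t(f)/t$ by (L1). This proves (4.11).

For (iii), apply Lemma 3 with $k=1$. By part (b), Fatou's lemma and Theorem 3,

$$\liminf_n P(\hat B_{t,n}\cap B_t)\ge P(\operatorname{int}B_s)=s\qquad\text{for all }s<t .$$

As $P(\hat B_{t,n})\to t=P(B_t)$, the conclusion follows. ∎

## 5 Statistical applications.

### 5.1 Unbiased trimming.

Removing the outer observations from a skewed sample usually changes the expected value of its mean. The function $R$ of Corollary 2 orders the observations from the center outward without this effect. It depends on $P$, so the statement is relevant when the law is known, as in simulation or randomized design.

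**Corollary 3** *Let $X_1,\dots,X_n$ be independent, with a regular law $P\in\mathcal P_1$. Relabel them so that $R(X_{(1)})<\dots<R(X_{(n)})$. Then $\mathbb EX_{(j)}=\mathbb EX$ for every $j$. If $j_1<\dots<j_h$ and $l_1<\dots<l_h$ satisfy $j_u\le l_u$ for all $u$, then, for every convex $f$,*

$$\mathbb Ef\Big(\frac1h\sum_{u=1}^hX_{(j_u)}\Big)\le\mathbb Ef\Big(\frac1h\sum_{u=1}^hX_{(l_u)}\Big).$$

**Proof.** Ties have probability zero. Given the ordered values $t_1<\dots<t_n$ of $R$, the vectors $X_{(j)}$ are independent, with laws $\nu_{t_j}$. These laws have barycenter $\mathbb EX$, and $\nu_{t_{j_u}}\preceq\nu_{t_{l_u}}$. The convex order is preserved by convolution, as one sees by replacing one summand at a time. Taking expectations finishes the proof. ∎

### 5.2 Convexity of regression models.

Let $Y_i=f(x_i)+U_i$, where $x_1,\dots,x_n$ are distinct fixed points of $\mathbb R^d$. Assume that the errors are independent and satisfy $\mathbb Ee^{\theta U_i}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$. Apply Theorem 1 to the uniform law $\hat P_n$ on the design, and compare the outer layers with the inner ones:

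$$T_n=\sum_{i=1}^nc_iY_i,\qquad c_i=2\int_{1/2}^1\hat\nu_{t,n}\{x_i\}\,dt-2\int_0^{1/2}\hat\nu_{t,n}\{x_i\}\,dt. \tag{5.13}$$

We reject convexity when $T_n\le-\alpha$, for a chosen $\alpha>0$. Put $V_n=\sum_ic_i|x_i|^2$.

**Corollary 4** *(i) If $f$ is convex, then $\Pr(T_n\le-\alpha)\le\exp\{-n\alpha^2/(8\sigma^2)\}$.*

*(ii) If $f+\beta|x|^2$ is concave for some $\beta>0$, and $\alpha<\beta V_n$, then*

$$\Pr(T_n>-\alpha)\le\exp\{-n(\beta V_n-\alpha)^2/(8\sigma^2)\}.$$

*(iii) If the designs stay in a bounded set and $\hat P_n$ converges weakly to a regular law, then $\liminf_nV_n>0$.*

**Proof.** By (L4), $|c_i|\le2/n$, so $\sum_ic_i^2\le4/n$. By the Chernoff bound, each tail of $\sum_ic_iU_i$ beyond $y>0$ has probability at most $\exp\{-ny^2/(8\sigma^2)\}$.

By (L1), $\sum_ic_ih(x_i)\ge0$ for every convex $h$. The choice $h=f$ proves (i). The choice $h=-f-\beta|x|^2$ gives $\sum_ic_if(x_i)\le-\beta V_n$, which proves (ii).

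For (iii), take a subsequence realizing the lower limit and apply Lemma 3. By bounded convergence and Theorem 3, along a further subsequence,

$$V_n\to\mathbb E(|X|^2\mid X\notin B_{1/2})-\mathbb E(|X|^2\mid X\in B_{1/2}),$$

where $X$ has the limit law. The two conditional laws are distinct and ordered, so the difference is positive, as in the proof of Corollary 1. ∎

The bound in (i) holds for every sample size, design and dimension. The power statement concerns only functions that are strongly concave on the region from which the design points are taken. It does not assert consistency against all nonconvex functions.
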